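# Does Outcome Supervision Have to Pay for the Horizon? A Sharp Change of Trajectory Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia, Rakhlin and Xie (2025) showed that a reward model fitted to the total returns of $n$ trajectories evaluates a policy $\pi$ with error $O\big(H^{3/2}\sqrt{C_{\rm sa}(\pi)\log(|\mathcal R|/\delta)/n}\big)$. Here $H$ is the horizon, $C_{\rm sa}$ is the state-action concentrability, and $\mathcal R$ is the reward class. They left open whether the horizon factor can be removed.

For the same estimator and data model, we prove the bound $2C_{\rm hit}(\pi)\log(|\mathcal R|/\delta)/n$. The *hitting concentrability* $C_{\rm hit}$ compares the probabilities that two policies ever use a given set of transitions. In every MDP, it determines the best constant in our change of trajectory measure up to a factor of 8. Its supremum over policies equals the usual all-policy concentrability. Under all-policy coverage, exact outcome supervision and process supervision therefore have the same minimax regret up to a universal constant, even with unknown transitions. For noisy returns we add one term, whose coefficient is optimal for every MDP and pair of policies.

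## 1 Introduction

A learner that makes a long sequence of decisions can receive feedback in two ways (Uesato et al., 2022; Lightman et al., 2023):

- *Outcome supervision* gives one number for the completed trajectory.
- *Process supervision* gives one number for each step.

The second requires $H$ times as many labels, so it matters whether it saves any trajectories. Jia, Rakhlin and Xie (2025), henceforth JRX, proved that under state-action coverage the saving is at most polynomial in $H$. On long tasks, that still permits a large advantage for process labels.

Later work suggests that the advantage is real. With noisy labels, Ren and Xie (2026) prove a lower bound that grows with the horizon. Neither result says which instances incur this cost. We identify two coefficients that govern it, and show that it vanishes when returns are exact and all policies are covered.

### 1.1 Our Results

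1. **A horizon-free fast rate (Theorem 1).** In the setting of the main theorem of JRX, least squares has error at most $2C_{\rm hit}(\pi)\log(|\mathcal R|/\delta)/n$. This implies their bound for every policy. Moreover, $C_{\rm hit}(\pi)$ never exceeds the all-policy concentrability.
2. **A change of measure that is sharp on every instance (Lemma 1).** The probability that two reward models give different returns grows by a factor of at most $2C_{\rm hit}(\pi)$ from the logging policy to $\pi$. Some pair of models attains a factor of at least $C_{\rm hit}(\pi)/4$.
3. **Noisy returns (Theorems 2 and 3).** Noise of scale $\sigma$ adds a term of order $\sigma\sqrt{C_\chi(\pi)\log(|\mathcal R|/\delta)/n}$, for an explicit coefficient $C_\chi$. We give instance-wise lower bounds for both coefficients.
4. **Equivalence up to a constant (Theorems 4 and 5).** Suppose the transitions are unknown and lie in a class $\mathcal P$. With deterministic rewards and all-policy concentrability $C$, both kinds of supervision have minimax regret of order $\min\{1,\sqrt{C\log|\mathcal P|/n}+C\log|\mathcal R|/n\}$, uniformly in $H$.

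### 1.2 Notation

The symbols $\lesssim$ and $\asymp$ hide universal constants only. We write $\ell=\log(|\mathcal R|/\delta)$. In ratios, $0/0=0$ and $x/0=\infty$ for $x>0$.

## 2 Background

### 2.1 Markov Decision Processes

The MDP has a layered state space $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$, actions $\mathcal A$, a transition kernel $P$, an initial state $s_1$ and a terminal state $s_{H+1}=\bot$. We take $\mathcal S$ and $\mathcal A$ finite. No bound depends on their sizes. Policies are Markov unless stated otherwise.

We write $\mathbb P_\pi$ and $\mathbb E_\pi$ for the law of the trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ under $\pi$. The probabilities of visiting $s$ and $(s,a)$ are $d^\pi(s)$ and $d^\pi(s,a)$. A trajectory is *feasible* if some policy gives it positive probability.

For $f:\mathcal S\times\mathcal A\to\mathbb R$, let $f(\tau)=\sum_h f(s_h,a_h)$ and $J_f(\pi)=\mathbb E_\pi f(\tau)$. The true reward $r^\star$ belongs to a known finite class $\mathcal R$, and $J=J_{r^\star}$. As in JRX, each $r\in\mathcal R$ takes values in $[0,1]$ and has $r(\tau)\in[0,1]$ on feasible trajectories.

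### 2.2 Outcome and Process Data

A Markov logging policy $\mu$ generates $n$ independent trajectories. Process data include every reward $r^\star(s_h,a_h)$. Outcome data include only the returns $R_i=r^\star(\tau_i)$. This is the model of JRX, and we add noise only in Section 3.4. Their estimator is

$$\widehat r\in\arg\min_{r\in\mathcal R}\sum_{i=1}^n\big(r(\tau_i)-R_i\big)^2. \tag{1}$$

### 2.3 State-Action Coverage and Hitting Coverage

The standard coverage coefficients (Munos, 2003; Chen and Jiang, 2019) are

$$C_{\rm sa}(\pi)=\max_{s,a}\frac{d^\pi(s,a)}{d^\mu(s,a)},\qquad C_{\rm all}=\sup_\pi C_{\rm sa}(\pi),$$

where the supremum is over all Markov policies. Every statement about a policy $\pi$ assumes $C_{\rm sa}(\pi)<\infty$.

Call $e_h=(s_h,a_h,s_{h+1})$ the $h$-th *transition*. For a set $E$ of transitions, ${\rm hit}(E)$ is the event that $e_h\in E$ for some $h$. We identify a set of state-action pairs with the set of transitions that start with those pairs.

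**Definition 1.** The *hitting concentrability* of $\pi$ is

$$C_{\rm hit}(\pi)=\max_E\frac{\mathbb P_\pi({\rm hit}(E))}{\mathbb P_\mu({\rm hit}(E))}.$$

Whereas $C_{\rm sa}$ compares the expected numbers of visits to a set, $C_{\rm hit}$ compares the probabilities of at least one visit.

**Proposition 1.**

(a) For every $\pi$, we have $1\le C_{\rm sa}(\pi)\le C_{\rm hit}(\pi)\le C_{\rm all}$. In particular,
$$\sup_\pi C_{\rm hit}(\pi)=C_{\rm all}.$$

(b) Suppose every feasible trajectory contains at most $K\ge1$ states at which $\pi(\cdot|s)\ne\mu(\cdot|s)$. Then $C_{\rm hit}(\pi)\le8\sqrt K\,C_{\rm sa}(\pi)$. One can always take $K=H$.

The proof is in Appendix A.

## 3 Outcome Supervision without Horizon Factors

### 3.1 Learning a Reward Model from Exact Returns

**Theorem 1.** With probability at least $1-\delta$, the estimator (1) satisfies, simultaneously for all $\pi$,

$$|J_{\widehat r}(\pi)-J(\pi)|\le\mathbb P_\pi\big(\widehat r(\tau)\ne r^\star(\tau)\big)\le\frac{2C_{\rm hit}(\pi)\log(|\mathcal R|/\delta)}{n}\le\frac{2C_{\rm all}\log(|\mathcal R|/\delta)}{n}.$$

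The proof is in Appendix B.2.

JRX turn any offline algorithm for process data into one for outcome data. They fit $\widehat r$ on half of the sample, label each step of the other half with $\widehat r$, and run the algorithm on that half. Theorem 1 sharpens this reduction.

**Corollary 1.** Suppose that, with probability at least $1-\delta$, the algorithm returns a policy $\widehat\pi\in\Pi$ that is $\varepsilon_{\rm alg}$-optimal in $\Pi$ for the reward $\widehat r$. Then, with probability at least $1-2\delta$,

$$\sup_{\pi\in\Pi}J(\pi)-J(\widehat\pi)\le\varepsilon_{\rm alg}+\frac{8\ell}{n}\sup_{\pi\in\Pi}C_{\rm hit}(\pi)\le\varepsilon_{\rm alg}+\frac{8C_{\rm all}\,\ell}{n}.$$

This follows by applying Theorem 1, with $n/2$ samples, to the comparator and to $\widehat\pi$.

**Statistical efficiency.** To evaluate all policies to accuracy $\varepsilon$, the bound of JRX requires order $H^3C_{\rm all}\ell/\varepsilon^2$ trajectories. Theorem 1 requires $2C_{\rm all}\ell/\varepsilon$.

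The improvement does not depend on $C_{\rm all}$ being finite. Proposition 1(b) and $\min\{1,x\}\le\sqrt x$ show that Theorem 1 implies their bound for each individual policy. However, $C_{\rm hit}(\pi)$ cannot be replaced by $C_{\rm sa}(\pi)$ in Theorem 1. Appendix B.5 gives a counterexample.

### 3.2 A Sharp Change of Trajectory Measure

The key lemma of JRX is $\mathbb E_\pi f(\tau)^2\lesssim H^3C_{\rm sa}(\pi)\,\mathbb E_\mu f(\tau)^2$. We transfer the probability of an error instead of its second moment.

**Lemma 1.** For every MDP and all policies $\pi$ and $\mu$,

$$\frac{C_{\rm hit}(\pi)}4\le\sup_{f:\mathcal S\times\mathcal A\to\mathbb R}\frac{\mathbb P_\pi(f(\tau)\ne0)}{\mathbb P_\mu(f(\tau)\ne0)}\le2C_{\rm hit}(\pi).$$

The lower bound holds already for indicator functions $f$.

The lemma applies to any estimator. For example, suppose an adversary alters at most $\eta n$ returns. Minimizing the number of mismatched returns then gives error at most $C_{\rm hit}(\pi)(8\eta+4\ell/n)$ with probability at least $1-\delta$ (Appendix B.2).

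### 3.3 Proof Sketch of Lemma 1 and Proposition 1(a)

We retain an idea of JRX: attach a typical partial sum to each state, and call a transition bad if it is inconsistent with these values. Their proof bounds the probability of a bad transition separately in each layer and adds the bounds. Two observations avoid that sum.

**Insight I: One martingale controls all layers.** Let $\phi(s)$ be the most likely remaining sum of $f$ from $s$ under $\mu$. While the conditional probability of $f(\tau)\ne0$ stays below $1/2$, the sum collected so far equals $-\phi(s_h)$. This conditional probability is a martingale. Hence $\mu$ meets a bad transition anywhere with probability at most $2\mathbb P_\mu(f(\tau)\ne0)$.

**Insight II: Count the last visit.** Follow $\pi$ until it first uses a transition in $E$, and then follow $\mu$. This does not change the probability of hitting $E$. Decomposing by the last visit to $E$ writes that probability as a nonnegative linear function of the occupancy measure. The same function gives the hitting probability of $\mu$. Coverage of the switching policy therefore compares the two without loss.

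### 3.4 Extension to Noisy Returns

Now let the pairs $(\tau_i,R_i)$ be i.i.d. with $R_i=r^\star(\tau_i)+\zeta_i$. Assume $\mathbb E[e^{t\zeta_i}\mid\tau_i]\le e^{t^2\sigma^2/2}$ for all $t$, where $\sigma\in(0,1]$. Unbiased labels in $[0,1]$ satisfy this with $\sigma=1/2$. Define

$$C_\chi(\pi)=1+\sum_{s:\,d^\pi(s)>0}\frac{d^\pi(s)^2}{d^\mu(s)}\chi^2(s),\qquad \chi^2(s)=\sum_a\frac{(\pi(a|s)-\mu(a|s))^2}{\mu(a|s)}.$$

The term for $s$ is at most $C_{\rm sa}(\pi)d^\pi(s)$, and it vanishes where $\pi$ and $\mu$ agree. Thus $C_\chi(\pi)\le1+KC_{\rm sa}(\pi)$, with $K$ as in Proposition 1.

**Theorem 2.** With probability at least $1-\delta$, the estimator (1) satisfies, simultaneously for all $\pi$,

$$|J_{\widehat r}(\pi)-J(\pi)|\lesssim\sigma\sqrt{\frac{C_\chi(\pi)\,\ell}{n}}+\frac{C_{\rm hit}(\pi)\,\ell}{n}.$$

The estimator does not need to know $\sigma$. The proof uses a version of Lemma 1 that separates small errors from large ones.

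**Lemma 2.** Suppose $|f(\tau)|\le1$ on feasible trajectories, and let $\epsilon=\mathbb E_\mu\min\{1,f(\tau)^2/\sigma^2\}$. Then

$$|\mathbb E_\pi f(\tau)|\le7\sigma\sqrt{C_\chi(\pi)\,\epsilon}+336\,C_{\rm hit}(\pi)\,\epsilon.$$

The next lower bounds hold on each given instance.

**Theorem 3.** Fix any $P$, $\mu$ and $\pi$, all known to the learner.

(a) Suppose $C_{\rm hit}(\pi)\ge8$. There are a sample size $n$ and a two-element class $\mathcal R$ for which every estimator from exact returns satisfies
$$\max_{r^\star\in\mathcal R}\mathbb E\,\mathbb P_\pi\big(\widehat r(\tau)\ne r^\star(\tau)\big)\ge\frac{C_{\rm hit}(\pi)}{64n}.$$

(b) Suppose the noise is $N(0,\sigma^2)$. For every sufficiently large $n$, there is a two-element class $\mathcal R$ for which every estimator $\widehat J$ satisfies
$$\max_{r^\star\in\mathcal R}\mathbb E|\widehat J-J(\pi)|\ge\frac\sigma4\sqrt{\frac{C_\chi(\pi)}n}.$$

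Part (a) concerns the probability of a wrong return, which is the middle quantity in Theorem 1. We do not claim that $C_{\rm hit}$ is necessary for the value error on every instance.

Part (b) shows that noise can bring the horizon back. With one state per layer, two actions and uniform logging, $C_{\rm all}=2$, while every deterministic policy has $C_\chi=H+1$.

The proofs are in Appendices B.3 and B.4.

## 4 Policy Learning with Unknown Transitions

We return to exact returns. Suppose $P$ belongs to a known finite class $\mathcal P$. Assume $r(\tau)\in[0,1]$ for every $r\in\mathcal R$ and every $\tau$ that is feasible under some member of $\mathcal P$. Let $J_{Q,r}$ denote the value under kernel $Q$ and reward $r$.

### 4.1 Algorithm and Upper Bound

Let $\mathcal L(Q)$ be the log-likelihood of all observed transitions. For a fixed $\alpha\ge0$, set

$$\mathcal P_\alpha=\{Q\in\mathcal P:\mathcal L(Q)\ge\max_{Q'\in\mathcal P}\mathcal L(Q')-\alpha\},\qquad \mathcal R_0=\{r\in\mathcal R:r(\tau_i)=R_i\text{ for all }i\}.$$

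We use the standard pessimistic rule (Uehara and Sun, 2022):

$$\widehat\pi\in\arg\max_\pi\min_{Q\in\mathcal P_\alpha,\ r\in\mathcal R_0}J_{Q,r}(\pi).$$

**Theorem 4.** Let $\beta=\log(|\mathcal P|/\delta)+\alpha/4$ and

$$\mathcal E(\pi)=8\sqrt{\frac{C_{\rm sa}(\pi)\beta}{n}}+\frac{C_{\rm hit}(\pi)(4\beta+2\ell)}{n}.$$

With probability at least $1-2\delta$, we have $|J_{Q,r}(\pi)-J(\pi)|\le\mathcal E(\pi)$ for all $Q\in\mathcal P_\alpha$, $r\in\mathcal R_0$ and $\pi$.

If $\alpha=\log(|\mathcal P|/\delta)$, then with probability at least $1-3\delta$, we have $J(\pi)-J(\widehat\pi)\le\mathcal E(\pi)$ for every comparator $\pi$.

Only the comparator needs to be covered. The corresponding model-based bound in the appendix of JRX has a factor $H^{3/2}$ on the square-root term.

### 4.2 A Matching Lower Bound for Process Supervision

Consider all problems $(\mathcal S,\mathcal A,\mu,\mathcal P,\mathcal R)$ of horizon $H$ with $|\mathcal P|\le N_P$, $|\mathcal R|\le N_R$, and $C_{\rm all}\le C$ under every kernel in $\mathcal P$. For each kind of data, define

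$$\mathfrak M=\sup_{\text{problems}}\ \inf_{\widehat\pi}\ \max_{P\in\mathcal P,\ r^\star\in\mathcal R}\mathbb E\Big[\max_\pi J(\pi)-J(\widehat\pi)\Big].$$

**Theorem 5.** For all $H\ge3$, $C\ge9$, $N_P,N_R\ge2$ and $n\ge1$,

$$\mathfrak M_{\rm outcome}\asymp\mathfrak M_{\rm process}\asymp\min\left\{1,\ \sqrt{\frac{C\log N_P}{n}}+\frac{C\log N_R}{n}\right\}.$$

Both theorems are proved in Appendix C.

## 5 Related Work

**Outcome supervision.** The closest work is JRX, whose model, estimator and reduction we use. Ren and Xie (2026) give a model-free algorithm with suboptimality $\widetilde O(H^2\sqrt{C_{\rm sa}(\pi^\star)/n})$ for returns in $[0,H]$, and a lower bound of order $H^2/\sqrt n$. Their lower bound allows noisy labels and does not restrict $|\mathcal R|$, so it is compatible with ours. Their upper bound uses value-function assumptions, where Theorem 4 uses a model class. Efroni et al. (2021) and Chen et al. (2025) study the online problem. The latter collect data by switching to a reference policy at fixed times. Our switch occurs at a stopping time and only in the analysis.

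**Horizon dependence in offline learning.** Ren et al. (2021) obtain nearly horizon-free tabular bounds. Wang et al. (2024) obtain horizon-free bounds for pessimistic maximum likelihood, with a known reward and coverage measured on the observed dataset. Xi and Xie (2026) prove horizon lower bounds for value-function approximation from independent transitions.

**Off-policy evaluation.** With one state per layer, $C_\chi$ is the second moment of the weight in the pseudoinverse estimator for slates under product logging (Swaminathan et al., 2017).

**Probabilistic tools.** The last-visit decomposition is classical in potential theory (Chung, 1973). Our potential $\phi$ is a form of reward shaping (Ng et al., 1999), and Insight I is akin to Lévy's maximal inequality. Characteristic functions and subtraction of potentials are standard tools for additive functionals of Markov chains (Dolgopyat and Sarig, 2021). Bounding total variation by accumulated conditional Hellinger distances goes back at least to Kabanov et al. (1986). Our lower bounds use the methods of Le Cam and Assouad.

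## 6 Conclusion

The error of a reward model learned from returns is controlled by two coefficients: $C_{\rm hit}$ for rare large errors, and $C_\chi$ for small errors hidden by noise. With exact returns only the first remains, and all-policy concentrability bounds it. In that setting, process labels improve the minimax regret by at most a constant. Our proofs use the Markov property of the logging policy throughout, and we do not treat logging policies with memory.

# Appendix

For $h\le H+1$, let $\mathcal F_h$ be generated by $(s_1,a_1,\dots,s_h)$. Given $f$, write $F=f(\tau)$ and $F_h=\sum_{k<h}f(s_k,a_k)$. Let $G_s$ be the sum of $f$ along a run of $\mu$ started at $s$, with $G_\bot=0$. Under $\mu$, the conditional law of $F-F_h$ given $\mathcal F_h$ is the law of $G_{s_h}$.

We drop the argument $\pi$ from the coefficients. All policies share the kernel $P$, so every function $g\ge0$ of a transition satisfies

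$$\mathbb E_\pi\sum_h g(e_h)\le C_{\rm sa}\,\mathbb E_\mu\sum_h g(e_h). \tag{2}$$

We use Doob's inequalities for a nonnegative martingale $(N_h)$ with last term $N$. They state that $\mathbb P(\max_hN_h\ge t)\le\mathbb EN^p/t^p$ for $p\in\{1,2\}$, and that $\mathbb E\max_hN_h^2\le4\mathbb EN^2$.

## A Proof of Proposition 1

Fix $E$. Let $u(s)$ be the probability that a run of $\mu$ from $s$ hits $E$, with $u(\bot)=0$. Put $p=u(s_1)$. Decomposing by the last transition in $E$ gives

$$p=\sum_{(s,a,s')\in E}d^\mu(s,a)P(s'|s,a)(1-u(s')). \tag{3}$$

**Part (a).** Occupancies in each layer sum to one, so $C_{\rm sa}\ge1$. Taking a single state-action pair in Definition 1 gives $C_{\rm sa}\le C_{\rm hit}$.

For the last inequality, assume $C_{\rm all}<\infty$. Let $\pi'$ be the history-dependent policy that follows $\pi$ up to and including the first transition in $E$, and follows $\mu$ afterwards. Then $\mathbb P_{\pi'}({\rm hit}(E))=\mathbb P_\pi({\rm hit}(E))$.

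After any transition in $E$, the policy $\pi'$ follows $\mu$. The same decomposition therefore gives

$$\mathbb P_{\pi'}({\rm hit}(E))=\sum_{(s,a,s')\in E}d^{\pi'}(s,a)P(s'|s,a)(1-u(s')).$$

Define a Markov policy by $\bar\pi(a|s)=d^{\pi'}(s,a)/d^{\pi'}(s)$, arbitrarily at unvisited states. By induction on the layer, it has the same occupancies as $\pi'$. Hence $d^{\pi'}\le C_{\rm all}d^\mu$. Comparison with (3) gives $\mathbb P_\pi({\rm hit}(E))\le C_{\rm all}\,p$.

**Part (b).** For $e=(s,a,s')$, let $D(e)=\max\{\mathbf 1_E(e),u(s')\}-u(s)$. Under $\mu$, it has mean zero given $s$. By telescoping, the inequality $1-u^2\le2(1-u)$, and (3),

$$\mathbb E_\mu\sum_hD(e_h)^2=\mathbb E_\mu\sum_h\Big[\mathbf 1_E(e_h)\big(1-u(s_{h+1})^2\big)+u(s_{h+1})^2-u(s_h)^2\Big]\le2p-p^2.$$

Set $N_h=1$ if one of $e_1,\dots,e_{h-1}$ lies in $E$, and $N_h=u(s_h)$ otherwise. This is a $\mu$-martingale ending at $\mathbf 1_{{\rm hit}(E)}$, and $N_h\ge u(s_h)$. Let $W$ be the set of states where $\pi$ and $\mu$ differ. Then

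$$\mathbb E_\mu\sum_h\mathbf 1_W(s_h)u(s_h)^2\le K\,\mathbb E_\mu\max_hN_h^2\le4Kp.$$

The increment $N_{h+1}^2-N_h^2$ equals $D(e_h)^2+2u(s_h)D(e_h)$ if $E$ was not hit before step $h$, and is zero otherwise. When $s_h\notin W$, the second term has conditional mean zero under $\pi$. Summing the increments, then applying (2) and Cauchy–Schwarz, gives

$$\mathbb P_\pi({\rm hit}(E))\le p^2+C_{\rm sa}(2p-p^2)+2C_{\rm sa}\sqrt{4Kp}\sqrt{2p}\le(2+4\sqrt{2K})\,C_{\rm sa}\,p.$$

Finally, $2+4\sqrt{2K}\le8\sqrt K$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 1

**Upper bound.** Let $\epsilon=\mathbb P_\mu(F\ne0)$. Since $C_{\rm hit}\ge1$, we may assume $\epsilon<1/2$. Let $\phi(s)$ be a most likely value of $G_s$. Then $\phi(s_1)=\phi(\bot)=0$. Define

$$\theta(s,a,s')=f(s,a)+\phi(s')-\phi(s),\qquad E=\{e:\theta(e)\ne0\}.$$

On every trajectory $F=\sum_h\theta(e_h)$, so $F\ne0$ implies ${\rm hit}(E)$.

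Consider the martingale $N_h=\mathbb P_\mu(F\ne0\mid\mathcal F_h)$. If $N_h<1/2$, the law of $G_{s_h}$ puts mass above $1/2$ on $-F_h$, so $\phi(s_h)=-F_h$. If this holds for all $h\le H+1$, then every $\theta(e_h)$ vanishes. Thus

$$\mathbb P_\mu({\rm hit}(E))\le\mathbb P_\mu\big(\max_hN_h\ge1/2\big)\le2\epsilon.$$

It follows that $\mathbb P_\pi(F\ne0)\le\mathbb P_\pi({\rm hit}(E))\le2C_{\rm hit}\epsilon$.

**Lower bound.** Let $\kappa$ be the maximum in Definition 1 restricted to sets $B\subseteq\mathcal S\times\mathcal A$. For $f=\mathbf 1_B$, the event $F\ne0$ is ${\rm hit}(B)$. It therefore suffices to show $C_{\rm hit}\le4\kappa$.

Given $E$, put $g(s,a)=\sum_{s':(s,a,s')\in E}P(s'|s,a)$. Independently of the trajectory, form a random set $B$ by including each pair independently with probability $g(s,a)$. Let $T$ be the first step at which $e_h\in E$ or $(s_h,a_h)\in B$, with $T=\infty$ if there is none.

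Fix a policy $\nu$. Condition on $T\ge h$ and on the trajectory through $(s_h,a_h)$. This reveals nothing about $B$ in layer $h$. Each of the events $e_h\in E$ and $(s_h,a_h)\in B$ then has conditional probability $g(s_h,a_h)$. Hence

$$A_\nu:=\mathbb P_\nu(T<\infty,\ e_T\in E)=\mathbb P_\nu(T<\infty,\ (s_T,a_T)\in B),\qquad \mathbb P_\nu(T<\infty)\le2A_\nu.$$

Both $\mathbb P_\nu({\rm hit}(E))$ and $\mathbb E_B\mathbb P_\nu({\rm hit}(B))$ therefore lie in $[A_\nu,2A_\nu]$. Using this for $\pi$ and for $\mu$,

$$\mathbb P_\pi({\rm hit}(E))\le2\mathbb E_B\mathbb P_\pi({\rm hit}(B))\le2\kappa\,\mathbb E_B\mathbb P_\mu({\rm hit}(B))\le4\kappa\,\mathbb P_\mu({\rm hit}(E)).\qquad∎$$

### B.2 Proof of Theorem 1

Let $p_r=\mathbb P_\mu(r(\tau)\ne r^\star(\tau))$. A fixed $r$ fits all $n$ returns with probability at most $e^{-np_r}$. By a union bound, with probability at least $1-\delta$, every $r$ that fits all returns has $p_r\le\ell/n$. This includes $\widehat r$, because $r^\star$ has zero loss.

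Apply Lemma 1 to $f=r-r^\star$ and use $|f(\tau)|\le1$. The last inequality of the theorem is Proposition 1(a). ∎

**Corrupted returns.** A minimizer of the number of mismatches disagrees with $r^\star$ on at most $2\eta n$ sample trajectories. For $X\sim{\rm Bin}(n,p)$, we have $\mathbb P(X\le k)\le e^k\mathbb Ee^{-X}\le e^{k-np/2}$. A union bound shows that the minimizer has $p_r\le4\eta+2\ell/n$ with probability at least $1-\delta$. Lemma 1 gives the bound stated in Section 3.2.

### B.3 Proofs of Lemma 2 and Theorem 2

**Proof of Lemma 2.** Replace $f$ by $f/\sigma$ and put $b=1/\sigma\ge1$. Now $|F|\le b$ and $\epsilon=\mathbb E_\mu\min\{1,F^2\}$. We must show

$$|\mathbb E_\pi F|\le7\sqrt{C_\chi\epsilon}+336\,b\,C_{\rm hit}\epsilon.$$

This is immediate if $\epsilon>1/64$, so assume $\epsilon\le1/64$.

Let $\rho(x)=\min\{2,|x|\}$. This function is subadditive and satisfies $|e^{ix}-1|\le\rho(x)$. Also, $\mathbb E_\mu\rho(F)^2\le4\epsilon$.

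*Step 1: A potential.* Let $\psi(s)=\mathbb Ee^{iG_s}$. Call $c\in\mathbb R$ a *center* of $s$ if $\mathbb E\rho(G_s-c)\le1/4$. Call $s$ *good* if it has a center.

For a center $c$, we have $|\psi(s)e^{-ic}-1|\le1/4$, so $|\psi(s)|\ge3/4$. Define

$$\phi(s)=c+{\rm Arg}\big(\psi(s)e^{-ic}\big),\qquad\text{so that}\qquad|\phi(s)-c|\le\arcsin(1/4)<1/3.$$

This value does not depend on the center. Indeed, two centers differ by at most $1/2$, so they give arguments of $\psi(s)$ that differ by less than $2\pi$. Put $\phi=0$ on states that are not good.

The terminal state is good, with $\phi(\bot)=0$. Since $\mathbb E_\mu\rho(F)\le2\sqrt\epsilon\le1/4$, zero is a center of $s_1$, and

$$|\phi(s_1)|\le\arcsin(2\sqrt\epsilon)\le4\sqrt\epsilon.$$

If $s_h$ is good, some possible value $y$ of $G_{s_h}$ lies within $1/4$ of a center, and hence within $1$ of $\phi(s_h)$. The number $F_h+y$ is the sum of $f$ on a feasible trajectory. Therefore

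$$|F_h+\phi(s_h)|\le b+1\le2b. \tag{4}$$

*Step 2: Bad transitions are rarely hit.* Let $\theta(e)=f(s,a)+\phi(s')-\phi(s)$. Let $E$ consist of the transitions for which an endpoint is not good or $|\theta(e)|>1$.

Put $N_h=\mathbb E_\mu[\rho(F)\mid\mathcal F_h]$. If $N_h\le1/4$, then $-F_h$ is a center of $s_h$, so $|F_h+\phi(s_h)|<1/3$. If this holds for all $h\le H+1$, then all visited states are good and $|\theta(e_h)|<2/3$ for all $h$. Doob's inequality gives

$$\mathbb P_\mu({\rm hit}(E))\le16\,\mathbb E_\mu\rho(F)^2\le64\epsilon. \tag{5}$$

*Step 3: Linearization outside $E$.* Let $\Delta(e)=e^{if(s,a)}\psi(s')-\psi(s)$. Under $\mu$, it has mean zero given $s$. Its conditional second moment is thus $\mathbb E_\mu[|\psi(s')|^2\mid s]-|\psi(s)|^2$. Telescoping gives

$$\mathbb E_\mu\sum_h|\Delta(e_h)|^2=1-|\psi(s_1)|^2\le\mathbb E_\mu|e^{iF}-1|^2\le4\epsilon. \tag{6}$$

When $s$ is good, let $z(e)=\Delta(e)/\psi(s)$ and $\xi(e)={\rm Im}\,z(e)$. Otherwise let $\xi(e)=0$. Then

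$$\mathbb E_\mu[\xi\mid s]=0,\qquad|\xi|\le\tfrac43|\Delta|,\qquad|\xi|\le\tfrac43.$$

The last bound holds because $|1+z|=|\psi(s')|/|\psi(s)|\le4/3$.

For $e\notin E$, we have $1+z=te^{i\theta}$ with $t>0$ and $|\theta|\le1$. Both $|t-1|$ and $|\sin\theta|$ are at most $|z|$. Also, $|\theta-\sin\theta|\le|\theta|^3/6\le\sin^2\theta$. Hence

$$|\theta-\xi|\le|\theta-\sin\theta|+|t-1||\sin\theta|\le2|z|^2\le4|\Delta|^2. \tag{7}$$

*Step 4: Stopping.* Let $T$ be the first $h$ with $e_h\in E$, or $H+1$ if there is none. The state $s_T$ is good, since it is either $s_1$ or the endpoint of a transition outside $E$. Put $X=\sum_{h=1}^H\mathbf 1\{T\ge h\}\xi(e_h)$. Then

$$F-X=\big(F-F_T-\phi(s_T)\big)+\phi(s_1)+\sum_{h<T}(\theta-\xi)(e_h)-\mathbf 1\{T\le H\}\xi(e_T).$$

The first term vanishes if $T=H+1$. Otherwise (4) bounds its absolute value by $3b$. With (7), this gives

$$|F-X|\le4\sqrt\epsilon+4\sum_h|\Delta(e_h)|^2+5b\,\mathbf 1_{{\rm hit}(E)}.$$

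By (2), (5), (6) and $C_{\rm sa}\le C_{\rm hit}$,

$$\mathbb E_\pi|F-X|\le4\sqrt\epsilon+16C_{\rm sa}\epsilon+320\,b\,C_{\rm hit}\epsilon\le4\sqrt\epsilon+336\,b\,C_{\rm hit}\epsilon.$$

It remains to bound $\mathbb E_\pi X$. Let $v(s)=\mathbb E_\mu[\xi^2\mid s]$. Since $\mathbb E_\mu[\xi\mid s]=0$, Cauchy–Schwarz gives $|\mathbb E_\pi[\xi\mid s]|\le\sqrt{\chi^2(s)v(s)}$ whenever $d^\pi(s)>0$. The event $\{T\ge h\}$ belongs to $\mathcal F_h$. A second use of Cauchy–Schwarz, followed by (6), yields

$$|\mathbb E_\pi X|\le\sum_sd^\pi(s)\sqrt{\chi^2(s)v(s)}\le\sqrt{(C_\chi-1)\sum_sd^\mu(s)v(s)}\le\tfrac83\sqrt{C_\chi\epsilon}.$$

Add the last two displays and use $C_\chi\ge1$. ∎

**Proof of Theorem 2.** Fix $r\in\mathcal R$, let $f=r-r^\star$, and let $\epsilon_r=\mathbb E_\mu\min\{1,F^2/\sigma^2\}$. If the loss of $r$ is at most that of $r^\star$, then $\sum_i\big(2\zeta_if(\tau_i)-f(\tau_i)^2\big)\ge0$.

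By the exponential Markov inequality with parameter $1/(4\sigma^2)$, this event has probability at most

$$\big(\mathbb E_\mu e^{-F^2/(8\sigma^2)}\big)^n\le e^{-n\epsilon_r/9}.$$

Here we used $1-e^{-x/8}\ge\min\{1,x\}/9$ for $x\ge0$. A union bound gives $\epsilon_{\widehat r}\le9\ell/n$ with probability at least $1-\delta$. Now apply Lemma 2. ∎

### B.4 Proof of Theorem 3

**Part (a).** Lemma 1 provides $B\subseteq\mathcal S\times\mathcal A$ with $p=\mathbb P_\mu({\rm hit}(B))>0$ and $\mathbb P_\pi({\rm hit}(B))\ge C_{\rm hit}p/4$. Since $C_{\rm hit}\ge8$, we have $p\le1/2$.

Take $\mathcal R=\{0,\mathbf 1_B/H\}$ and $n=\lfloor1/(2p)\rfloor\ge1/(4p)$. With probability at least $1/2$, no sample trajectory hits $B$, and both rewards produce the same data. The rewards give different returns on every trajectory that hits $B$, so any prediction there is wrong for at least one of them. The average of the two risks is at least

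$$\tfrac14\mathbb P_\pi({\rm hit}(B))\ge\frac{C_{\rm hit}\,p}{16}\ge\frac{C_{\rm hit}}{64n}.$$

**Part (b).** Let $w=d^\pi/d^\mu$, on both states and pairs, and put

$$f(s,a)=w(s,a)-w(s)+\mathbf 1\{s=s_1\}.$$

Under $\mu$, the terms $w(s_h,a_h)-w(s_h)$ are martingale differences. Their second moments sum to $C_\chi-1$. Therefore $\mathbb E_\mu F^2=C_\chi$. Also,

$$\mathbb E_\pi F=1+\sum_{s,a}d^\mu(s,a)w(s,a)\big(w(s,a)-w(s)\big)=C_\chi.$$

Take $r^\pm=1/(2H)\pm tf$ with $t=\sigma/(2\sqrt{nC_\chi})$. These are valid rewards once $t\|f\|_\infty\le1/(2H)$.

The KL divergence between the two data laws is $2nt^2C_\chi/\sigma^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two values of $\pi$ differ by $\gamma=2tC_\chi=\sigma\sqrt{C_\chi/n}$. The two risks of any estimator thus sum to at least $\gamma(1-{\rm TV})\ge\gamma/2$. ∎

### B.5 State-Action Coverage of One Policy Is Not Enough

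Let $m=H-2\ge2$. The first transition chooses $x_0$ uniformly in $\{0,\dots,m-1\}$. The next $m$ actions $b_j\in\{\pm1\}$ move the position to $x_j=x_{j-1}+b_j \bmod m$.

Let $\mu$ be uniform, and let $\pi$ always play $+1$. The position stays uniform under both policies, so $C_{\rm sa}(\pi)=2$. Consider the returns

$$r(\tau)=\frac{x_0+\sum_j(1+b_j)}{3m},\qquad r'(\tau)=\frac{x_m+m}{3m}.$$

Both lie in $[0,1]$ and are sums of nonnegative step rewards. They differ exactly when $x_0+\sum_jb_j\notin\{0,\dots,m-1\}$. Under $\mu$, this has probability $\mathbb E|\sum_jb_j|/m\le m^{-1/2}$. Under $\pi$, they always differ by $1/3$.

If $n\le\sqrt m/2$, the two rewards produce the same data with probability at least $1/2$. Every estimator of $J(\pi)$ then has expected error at least $1/12$ for one of them. Letting $m$ grow rules out a bound of order $C_{\rm sa}(\pi)\ell/n$.

## C Proofs for Section 4

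### C.1 Proof of Theorem 4

Fix $Q\in\mathcal P$. All expectations use the true kernel $P$. Define

$$g(s,a)=1-\sum_{s'}\sqrt{P(s'|s,a)Q(s'|s,a)},\qquad\lambda_h=\sqrt{\frac{Q(s_{h+1}|s_h,a_h)}{P(s_{h+1}|s_h,a_h)}}.$$

Write $g_h=g(s_h,a_h)\in[0,1]$ and $\epsilon=1-\mathbb E_\mu\prod_h(1-g_h)$. Given $(\mathcal F_h,a_h)$, the variable $\lambda_h$ has mean $1-g_h$ and second moment at most one.

*Step 1: Likelihood controls $\epsilon$.* Write $\lambda_h=(1-g_h)\widetilde\lambda_h$, with $\widetilde\lambda_h=1$ when $g_h=1$. Each $\widetilde\lambda_h$ has conditional mean one, so $\mathbb E_\mu\prod_h\widetilde\lambda_h=1$. Cauchy–Schwarz gives $\mathbb E_\mu\prod_h\lambda_h^{1/2}\le\sqrt{1-\epsilon}$. Hence

$$\mathbb P(Q\in\mathcal P_\alpha)\le e^{\alpha/4}\,\mathbb Ee^{(\mathcal L(Q)-\mathcal L(P))/4}\le e^{\alpha/4-n\epsilon/2}.$$

By a union bound, with probability at least $1-\delta$, every $Q\in\mathcal P_\alpha$ has $\epsilon\le2\beta/n$.

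*Step 2: Removing a rarely hit set.* For $s\in\mathcal S_h$, let $q(s,a)$ be the mean of $\prod_{k>h}(1-g_k)$ on a run that starts with $(s,a)$ and then follows $\mu$. Set $B=\{q<1/2\}$.

The martingale $\mathbb E_\mu[1-\prod_k(1-g_k)\mid\mathcal F_h,a_h]$ has mean $\epsilon$ and is at least $1-q(s_h,a_h)$. Moreover, the identity $1-\prod_h(1-g_h)=\sum_hg_h\prod_{k>h}(1-g_k)$ gives $\epsilon=\sum_{s,a}d^\mu(s,a)g(s,a)q(s,a)$. These two facts imply

$$\mathbb P_\mu({\rm hit}(B))\le2\epsilon,\qquad\sum_{(s,a)\notin B}d^\mu(s,a)g(s,a)\le2\epsilon. \tag{8}$$

*Step 3: Total variation under $\pi$.* Let $Z_h$ be the product of $\lambda_k$ over the steps $k<h$ with $(s_k,a_k)\notin B$. Then $Z_1=1$ and

$$\mathbb E_\pi[(Z_{h+1}-1)^2\mid\mathcal F_h,a_h]\le(Z_h-1)^2+2Z_hg_h\mathbf 1\{(s_h,a_h)\notin B\}.$$

Let $T$ be the first $h$ with $Z_h\ge2$, or $H+1$ if there is none. Summing over $h<T$ and using (2) and (8) gives $\mathbb E_\pi(Z_T-1)^2\le8C_{\rm sa}\epsilon$.

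We always have $(1-Z_{H+1}^2)_+\le2|Z_T-1|$. If $Z_T\ge2$, the right side exceeds one. Otherwise $T=H+1$, and we use $(1-x^2)_+\le2|x-1|$ for $x\ge0$.

Outside ${\rm hit}(B)$, the likelihood ratio $\prod_h\lambda_h^2$ equals $Z_{H+1}^2$. The total variation distance between the trajectory laws of $\pi$ under $P$ and $Q$ is therefore

$$\mathbb E_\pi\Big(1-\prod_h\lambda_h^2\Big)_+\le\mathbb P_\pi({\rm hit}(B))+2\mathbb E_\pi|Z_T-1|\le2C_{\rm hit}\epsilon+2\sqrt{8C_{\rm sa}\epsilon}.$$

*Step 4: Conclusion.* The last display bounds $|J_{Q,r}(\pi)-J_{P,r}(\pi)|$. By Appendix B.2, with probability at least $1-\delta$, we also have $|J_{P,r}(\pi)-J(\pi)|\le2C_{\rm hit}\ell/n$ for all $r\in\mathcal R_0$ and all $\pi$. Substituting $\epsilon\le2\beta/n$ proves the first claim.

For the second claim, note that $\mathbb Ee^{\mathcal L(Q)-\mathcal L(P)}\le1$. Markov's inequality and a union bound give $P\in\mathcal P_\alpha$ with probability at least $1-\delta$. Also, $r^\star\in\mathcal R_0$. On these events, with minima over $\mathcal P_\alpha\times\mathcal R_0$,

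$$J(\widehat\pi)\ge\min J_{Q,r}(\widehat\pi)\ge\min J_{Q,r}(\pi)\ge J(\pi)-\mathcal E(\pi).\qquad∎$$

### C.2 Proof of Theorem 5

Process data determine outcome data, so $\mathfrak M_{\rm process}\le\mathfrak M_{\rm outcome}$.

**Upper bound.** Output an optimal policy for any pair in $\mathcal P_0\times\mathcal R_0$. By Theorem 4 with $\alpha=0$, its regret is at most $2\sup_\pi\mathcal E(\pi)$ with probability at least $1-2\delta$. By Proposition 1(a), both coefficients in $\mathcal E$ are at most $C$.

The rule does not depend on $\delta$, so we may integrate the tail bound. The expected regret is at most a constant times

$$\sqrt{\frac{C\log N_P}{n}}+\frac{C\log N_P}{n}+\frac{C\log N_R}{n}.$$

Regret is at most one, and the first term dominates the second whenever the second is at most one. This gives the stated upper bound.

**Lower bound.** We use two families with a common structure and actions $\{-1,0,1\}$.

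- From $s_1$, every action leads to state $j\in\{1,\dots,m\}$ with probability $p$ each, and to a dummy state otherwise.
- Layer 3 has two states, *win* and *lose*. Every pair in layer 2 reaches each of them with probability in $[1/4,3/4]$. This probability is $1/2$ unless specified below.
- Later layers have one state each.
- In layer 2, $\mu$ plays each of $\pm1$ with probability $1/C$. Elsewhere it is uniform.

For any policy, the occupancy ratios are at most $C$ in layer 2, at most $9$ in layer 3, and at most $3$ elsewhere. Thus $C_{\rm all}\le C$. In both families, draw $\omega$ uniformly from $\{\pm1\}^m$.

*Unknown rewards.* Take $m=\lfloor\log_2N_R\rfloor$ and $p=\min\{1/m,C/(4n)\}$. Let $r_\omega(j,a)=\mathbf 1\{a=\omega_j\}$, with zero reward elsewhere.

For each $j$, with probability at least $1-2np/C\ge1/2$, the data contain neither $(j,1)$ nor $(j,-1)$. On that event, $\omega_j$ is uniform given the process data. The output then plays a wrong action at $j$ with probability at least $1/2$. The average regret is at least

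$$\frac{mp}4=\frac14\min\Big\{1,\frac{Cm}{4n}\Big\}.$$

*Unknown transitions.* Take $m=\lfloor\log_2N_P\rfloor$ and $p=1/m$. Give reward one at *win* and zero elsewhere. Set

$$P_\omega(\text{win}\mid j,a)=\tfrac12+\gamma a\omega_j,\qquad\gamma=\tfrac1{10}\min\{1,\sqrt{Cm/n}\}.$$

If two sign vectors differ in one coordinate, the KL divergence between their data laws is at most

$$\frac{2n}{Cm}\cdot\frac{(2\gamma)^2}{1/4-\gamma^2}\le\frac12.$$

By Pinsker's inequality, the output plays an action other than $\omega_j$ at $j$ with average probability at least $1/4$. Such an action loses at least $\gamma$, so the average regret is at least $\gamma/4$.

The larger of the two lower bounds is within a universal constant of the claimed rate. ∎
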